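# Sparse null vectors of corrupted Fourier measurements are sums of few Dirac combs

Claude

*Autonomous unpublished manuscript*

## Abstract

**This paper describes the vectors which prevent a sparse signal from being separated from a sparse corruption of its Fourier measurements, for an arbitrary length $n$. The support sizes of a nonzero vector and of its Fourier transform have product at least $n$, with equality only for Dirac combs. We prove that if the product is at most $Kn$, for any constant $K$, then the vector is a linear combination of at most $M(K)$ Dirac combs. The result is linearly stable: a vector with tails of norm $\varepsilon$ is within $O(M(K)\varepsilon)$ of such a combination. The constant is explicit and is the same for all finite abelian groups. It follows that $\ell_q$ minimization with a small fixed $q$ recovers signals and corruptions with arbitrary signs, up to any prescribed multiple of $\sqrt n$ nonzero entries, unless a support is dense in a coset of size comparable to $\sqrt n$. We also show that the constant in a recovery theorem of Su is governed by the divisors of $n$ near $\sqrt n$, and is exponentially small in the regime for which that theorem was intended.**

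# 1. Introduction

Compressed sensing reconstructs a sparse vector $x^{(0)}\in\mathbb C^n$ from $m$ linear measurements, which in many acquisition systems are Fourier coefficients. When some measurements are grossly wrong, the data are

$$b=\tilde Ax^{(0)}+f^{(0)},\tag{1.1}$$

where $\tilde A$ is a column normalized partial Fourier matrix and $f^{(0)}$ is sparse with arbitrary values. The usual decoder is

$$\min_{x,f}\ \|x\|_1+\|f\|_1\quad\text{s.t. }\lambda\tilde Ax+f=b.\tag{1.2}$$

Two sparse explanations of $b$ differ by a vector $z$ for which $z$ and $\tilde Az$ are both sparse. Such vectors limit every decoder. The classical example is a Dirac comb, which is a character restricted to a coset of a subgroup.

*Existing works on compressed sensing with corruption.* For the full Fourier matrix, the deterministic guarantees for (1.2) stop below $\sqrt n$ nonzero entries [9, 10]. Much larger sparsity is possible when supports or signs are random [3–7]; see also [8] for uncorrupted data. Su [1] proposed to allow arbitrary signs by assuming that $n$ is prime, which excludes nontrivial combs [2]. That proof uses Tao's uncertainty principle [11] to show that a restricted norm $\xi_k(\Phi)$ is less than 1, and then treats $c=1-\xi_k(\Phi)$ as a constant. Composite $n$ is left open.

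This suggests a question. Which vectors make $\xi_k(\Phi)$ equal to 1, or very close to 1, when $n$ is arbitrary? Are they all built from Dirac combs?

*Our contributions.* We show that they are, when the sparsity is any constant multiple of $\sqrt n$, and that boundedly many combs suffice. From this we derive a recovery guarantee for every $n$ with no assumption on signs. We also determine when $c$ is bounded away from zero.

*Organization of the paper.* Section 2 states the results, and section 3 reduces the main theorem to three lemmas. Section 4 gives examples showing the limits of the results, and section 5 concludes. The proofs are in appendices A and B.

# 2. Main result

## 2.1 Notations and problem statement

*Notations.* Let $G$ be an abelian group of order $n$ with dual group $\hat G$. The unitary Fourier transform is
$$\hat z(\omega)=(Fz)(\omega)=n^{-1/2}\sum_xz(x)\overline{\omega(x)}.$$
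Norms without subscript are Euclidean or operator norms. The projection $P_T$ keeps the coordinates in $T\subset G$, and we also write $z_T=P_Tz$. The projection $Q_S=F^*P_SF$ keeps the frequencies in $S\subset\hat G$. Translation is $\tau_az(x)=z(x-a)$. For a subgroup $H$, its annihilator $H^\perp\subset\hat G$ has order $n/|H|$. The letter $C$ denotes absolute constants, which may change from line to line.

***Definition 2.1*** *(Dirac comb) A Dirac comb on the subgroup $H$ is a vector $\omega\cdot1_{x+H}$ with $\omega\in\hat G$ and $x\in G$.*

The Fourier transform of such a comb is supported on a coset of $H^\perp$. Our problem is to describe all $z$ for which $P_{T^c}z$ and $Q_{S^c}z$ are small, given only a bound on $|T||S|/n$.

In the applications $G=\mathbb Z_n$ and $\tilde A=\sqrt{n/m}\,F(\Lambda,\cdot)$ with $|\Lambda|=m$. The entries of $f$ are indexed by $\Lambda$. A random subset is always uniformly distributed among the subsets of its size.

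## 2.2 Structure theorem and recovery guarantee

***Theorem 2.1*** *Let $K\ge1$ and $M=M(K)=\exp\exp\exp(CK)$. Suppose that $T\subset G$ and $S\subset\hat G$ satisfy $|T||S|\le Kn$. Then there is a space $\mathcal C$, spanned by at most $M$ Dirac combs, such that*

$$\operatorname{dist}(z,\mathcal C)\le M\big(\|P_{T^c}z\|+\|Q_{S^c}z\|\big)\qquad\text{for all }z\in\mathbb C^G.\tag{2.2.1}$$

*The combs lie on at most $3K$ subgroups, whose orders are between $|T|/M$ and $M|T|$.*

Two consequences are immediate:

- If $\|z\|_0\|\hat z\|_0\le Kn$, then $z$ is exactly a linear combination of at most $M(K)$ Dirac combs.
- If $n$ has no divisor in $[|T|/M,M|T|]$, then $\mathcal C=\{0\}$. In this case (2.2.1) is an uncertainty principle with a constant independent of $n$.

For recovery we use the following variant of (1.2), with $0<q\le1$:

$$\min_{x,f}\ \|x\|_q^q+\|f\|_q^q\quad\text{s.t. }\tilde Ax+f=b.\tag{2.2.2}$$

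Call $E\subset\mathbb Z_n$ *$\theta$-comb-free* if $|E\cap(x+H)|\le\theta\sqrt n$ for all $x$ and all subgroups with $|H|\le\sqrt n/\theta$.

***Theorem 2.2*** *For every $\kappa\ge1$ and $0<\rho\le1$ there is $\theta>0$ with the following property. Let $0<q\le\theta$ and $n\ge n_0(\kappa,\rho,q)$, and let $\Lambda$ be a random subset of size $m\ge\rho n$. With probability at least $1-1/n$, every pair $(x^{(0)},f^{(0)})$ with $\theta$-comb-free supports and*
$$\|x^{(0)}\|_0+\|f^{(0)}\|_0\le\kappa\sqrt n$$
*is the unique solution of (2.2.2) for the data (1.1).*

The supports and values may depend on $\Lambda$. Intervals of length $\kappa\sqrt n$ are $\theta$-comb-free for all large $n$. If $n$ has no divisor in $[\theta\sqrt n,\sqrt n/\theta]$, then every set is $\theta$-comb-free.

We turn to the constant of [1]. Let $s_x\ne\mathbb Z_n$ contain the support of the signal, and let $\Omega\subset\Lambda$ be the set of uncorrupted frequencies. Up to the order of coordinates, the matrix in [1, (3.8)] and its restricted norm are given by

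$$\Phi^*z=\big(\lambda\sqrt{n/m}\,\hat z_\Omega,\ z_{s_x^c}\big),\qquad \xi_k(\Phi)=\max_{\|u\|_0\le k,\ \|u\|\le1}\|P_\Phi u\|,$$

where $P_\Phi$ is the orthogonal projection onto the range of $\Phi^*$.

***Theorem 2.3*** *(a) For all $n,\lambda,\Omega,s_x$ and $k\ge2$,*
$$1-\xi_k(\Phi)\le9\exp\big(-2\pi\lfloor(k-2)/4\rfloor^2/n\big).$$
*Moreover, $\xi_k(\Phi)=1$ if $n$ has a divisor $d$ with $d+n/d\le k$.*

*(b) For every $\kappa\ge1$ and $0<\rho\le1$ there is $M'$ with the following property. Let $\lambda=1$ and $k+|s_x|\le\kappa\sqrt n$, and let $\Omega$ be a random subset of size at least $\rho n$. If $n$ has no divisor in $[\sqrt n/M',M'\sqrt n]$, then $1-\xi_k(\Phi)\ge1/M'$ with probability at least $1-1/n$.*

This has two implications for [1]:

- At sparsity $O(\sqrt n)$, primality can be replaced by the absence of a divisor near $\sqrt n$. Almost all integers have this property. Indeed, an exceptional $n\le X$ is a product of two integers at most $M'\sqrt X$, and there are $o(X)$ such products by Erdős's multiplication table theorem [24].
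- The proof in [1] takes $k=|\Omega|-|s_x|$ of order $n$, so its constant $c$ is exponentially small in $n$, even for primes. With this $c$ and $s_x\neq\emptyset$, the hypothesis [1, (2.2.1)] cannot hold for large $n$.

## Existing works and our contribution

For $K<1$, inequality (2.2.1) holds with $\mathcal C=\{0\}$ and a constant that diverges as $K\to1$; see Donoho and Stark [9] and Ghobber and Jaming [16]. For $K=1$ and exact supports, the vector is a multiple of one comb [9, 13].

Tao [11] and Meshulam [12] bound the sizes of exact supports in terms of the divisors of $n$. These bounds do not describe the vectors, and Tao's proof gives no stability constant, as noted in [16]. Descriptions beyond $K=1$ have been obtained for particular groups with very few prime factors in their order [14, 15]. Bandeira, Lewis and Mixon [17] used discrete Gaussians to show that approximately sparse vectors also exist in prime dimension. We know of no earlier structure theorem for arbitrary $K$ and arbitrary $G$, even for exact supports.

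On the real line, no nonzero function has support and spectrum of finite measure. Stable forms of this fact are due to Amrein and Berthier [18] and Nazarov [19], and Hogan [20] studied it on locally compact abelian groups. Theorem 2.1 is a finite counterpart which accounts for the exceptions. Its form resembles the quantitative idempotent theorem of Green and Sanders [21], but that theorem relies on integer values, whereas our vectors have arbitrary complex entries.

We borrow the sampling argument of Croot and Sisask [22] in lemma A.1.1, and the idea from [18] of gaining dimension by small translations in lemma A.1.3. Lemma B.1 uses Maurey's empirical method as in [23].

## Stable recovery guarantee

Let $m=n$ and $b=Fx^{(0)}+f^{(0)}+v$ with $\|v\|\le\eta$. Assume $\|x^{(0)}\|_0\le k$, $\|f^{(0)}\|_0\le s$ and $ks\le Kn$. Let $(x,f)$ be any pair with the same sparsity bounds and $\|Fx+f-b\|\le\eta$. Applying theorem 2.1 to the unions of the supports shows that $x-x^{(0)}$ is within $2M(4K)\eta$ of a combination of at most $M(4K)$ Dirac combs.

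# 3. Proof road map of theorem 2.1

We may assume that $T$ and $S$ are nonempty. Put

$$Q=Q_S,\qquad\beta=n/|S|,\qquad J=\lceil4K\rceil,\qquad\delta=100^{-2^J},$$

so that $|T|\le K\beta$. We call a quantity *bounded* if it is at most $\exp\exp\exp(CK)$. For example, $\exp(\delta^{-C})$ is bounded, and so is a bounded quantity raised to the power $e^{CK}$.

Two elementary facts are used throughout. First, $Q$ commutes with translations and has entries $\psi(x-y)$, where $\psi(0)=\|\psi\|^2=1/\beta$. If $\Pi$ is the orthogonal projection onto a subspace of $\operatorname{ran}Q$, then

$$\operatorname{tr}(\Pi P_U)\le|U|/\beta\qquad\text{for every }U\subset G.\tag{3.1}$$

Second, let $Z=\omega H^\perp$. The combs $\omega1_{x+H}$ have disjoint supports and span $\operatorname{ran}Q_Z$. Hence

$$\|P_UQ_Z\|^2=\max_x|U\cap(x+H)|/|H|.\tag{3.2}$$

If $U$ is $H$-invariant, that is, a union of cosets of $H$, then $P_UQ_Z$ is the orthogonal projection onto the span of $|U|/|H|$ combs.

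The first lemma removes a few invariant sets from $T$, after which no vector of $\operatorname{ran}Q$ is highly concentrated on the remainder.

***Lemma 3.1*** *There are a bounded $M_0$, subgroups $H_1,\dots,H_r$ with $0\le r\le3K$, and $H_j$-invariant sets $W_j$ such that*
$$\beta/M_0\le|H_j|\le6K\beta,\qquad\sum_j|W_j|\le18K^2\beta,\qquad\|P_{T_0}QP_{T_0}\|<1-\delta^2,$$
*where $T_0=T\setminus\bigcup_jW_j$. If $r\ge1$, then $|T|\ge\beta/2$.*

This lemma works at the fixed precision $\delta$, while (2.2.1) must hold for arbitrarily small tails. The next lemma closes that gap and is the central step.

***Lemma 3.2*** *Suppose $r\ge1$. There are a bounded $M_1$ and at most $3K$ subgroups, with orders in $[\beta/M_1,6K\beta]$, having the following property. For every $g\in\operatorname{ran}Q$, some union $B$ of at most $M_1$ cosets of their annihilators satisfies $\|Q_{B^c}g\|\le M_1\|P_{T^c}g\|$.*

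The last lemma passes from cosets in frequency to combs.

***Lemma 3.3*** *Let $L\ge6K$, and take $r\le3K$ subgroups with orders in $[\beta/L,6K\beta]$. Let $B$ be a union of at most $L$ cosets of their annihilators, and put $L'=L^{7^r}$. There is a space $\mathcal C$ spanned by at most $L'^5$ combs, on at most $r$ subgroups with orders in $[\beta/L',6K\beta]$, such that*
$$\operatorname{dist}(z,\mathcal C)\le2\|P_{T^c}z\|+3\|Q_{B^c}z\|\qquad\text{for all }z.$$

These lemmas are proved in appendices A.1–A.3 and combined in A.4.

# 4. Examples

## 4.1 Discrete Gaussians

Represent $\mathbb Z_n$ by integers $|x|\le n/2$, and let $\gamma(x)=\sum_{j\in\mathbb Z}e^{-\pi(x+jn)^2/n}$, as in [17]. Poisson summation gives $F\gamma=\gamma$. Comparison with the term $j=0$ gives $e^{-\pi x^2/n}\le\gamma(x)\le3e^{-\pi x^2/n}$. Let $I_h=\{|x|\le h\}$ for an integer $h\ge0$. Since $(h+j)^2\ge h^2+j^2$ for $j\geq0$,

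$$\|\gamma_{I_h^c}\|\le3e^{-\pi h^2/n}\|\gamma\|.\tag{4.1.1}$$

*The constant in theorem 2.1 is at least exponential.* Take $T=S=I_h$ as large as $|T||S|\le Kn$ allows, and let $n\to\infty$ through primes. Then $\mathcal C=\{0\}$, and (4.1.1) forces $M\ge e^{\pi K/4}/6$.

*The exponent in theorem 2.2 must be small.* Let $m=n$ and $h=\lceil\sqrt{n/q}\rceil$. The pairs $(\gamma_{I_h},-\gamma_{I_h})$ and $(-\gamma_{I_h^c},\gamma_{I_h^c})$ produce the same data. As $n\to\infty$, the ratio of the second objective value to the first is at most
$$3\int_1^\infty e^{-\pi u^2}du\Big/\int_0^1e^{-\pi u^2}du+o(1)<1.$$
Thus recovery fails for interval supports of total size at most $5\sqrt{n/q}$, and theorem 2.2 requires $q<25/\kappa^2$.

## 4.2 Combs and block signals

Let $m=n=d^2$, and let $z$ be the indicator of the subgroup of order $d$. The pairs $(z,0)$ and $(0,z)$ have the same data and the same objective for every $q$. So the comb-free hypothesis cannot be dropped.

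Next let $m=n$, $\lambda=1$, $f^{(0)}=0$ and $x^{(0)}(j)=(1-|j|/h)_+$, with an integer $\sqrt n<h<n/2$. Its transform is a nonnegative Fejér kernel, so
$$\|Fx^{(0)}\|_1=\sqrt n<h=\|x^{(0)}\|_1.$$
Hence (1.2) fails, whether or not $n$ is prime. Taking $h=\lceil n^{2/3}\rceil$ shows that [1, theorem 2.1] does not hold with an absolute constant $c$.

# 5. Conclusion and future works

Within any constant factor of the Donoho–Stark bound, vectors that are sparse in time and frequency are combinations of boundedly many Dirac combs, up to an error proportional to their tails. Our constant is triply exponential in $K$, and the lower bound of section 4.1 is singly exponential. We do not know the true growth, or whether polynomially many combs suffice for exact supports. Program (2.2.2) is not convex, and we make no claim that it can be solved efficiently.

# Appendix A: supporting lemmas for theorem 2.1

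## A.1 Finding the subgroups

In the next three lemmas, $T$ is any set with $t=|T|\le K\beta$.

***Lemma A.1.1*** *Let $h_y$, $y\in Y$, be finitely many vectors of norm at most 1, each with at most $t$ nonzero entries. Suppose they are all supported in a set $U$ with $t\le|U|\le Lt$. Put $N=\lceil32K/\delta^2\rceil$. Then there is $Y'\subset Y$ with*
$$|Y'|\ge\tfrac12L^{-N}(9/\delta)^{-2N}|Y|$$
*such that $\|Qh_y-Qh_{y'}\|\le\delta$ for $y,y'\in Y'$.*

Proof: Choose $U_y\subset U$ of size $t$ containing the support of $h_y$. Draw $x_1,\dots,x_N$ independently and uniformly from $U_y$, and let $e_x$ denote the standard basis vectors. The vector $\frac tN\sum_ih_y(x_i)Qe_{x_i}$ has mean $Qh_y$ and variance at most $t/(N\beta)\le K/N$. So for at least half of the tuples in $U_y^N$, the vector $Qh_y$ is within $\delta/4$ of $\operatorname{span}\{Qe_{x_i}\}$.

By double counting, one tuple in $U^N$ has this property for at least $\frac12L^{-N}|Y|$ indices $y$. Cover the unit ball of its span by $(9/\delta)^{2N}$ balls of radius $\delta/4$. Keep the indices whose projections fall in the most populated ball. ■

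***Lemma A.1.2*** *(almost periods) Suppose $\|P_TQP_T\|\ge1-\delta^2$. There are a unit vector $g\in\operatorname{ran}Q$ and a set $\Gamma\subset G$ with $|\Gamma|\ge\beta\exp(-\delta^{-C})$ such that*
$$\|P_{T^c}g\|\le8\delta,\qquad\|\tau_ag-g\|\le8\delta\quad(a\in\Gamma).$$

Proof: Let $\Theta=P_TQP_T$ and $\mu=\|\Theta\|$. Since $\operatorname{tr}\Theta=t/\beta$, we have $t\ge\beta/2$. Put $D=\lceil\delta^{-3}\rceil$ and $u_y=(\Theta/\mu)^De_y$ for $y\in T$. Then
$$\sum_y\|u_y\|^2\ge1,\qquad\|u_y\|^2\le\Theta(y,y)/\mu\le2K/t.$$
Hence $Y_0=\{y:\|u_y\|^2\ge1/(2t)\}$ has at least $t/(4K)$ elements. Let $v_y=u_y/\|u_y\|$ for $y\in Y_0$.

An eigenvalue $s<1-2\delta^2$ of $\Theta$ satisfies $s/\mu\le1-\delta^2$. Separating these eigenvalues from the others gives, for $y\in Y_0$,
$$\|u_y-Qu_y\|^2=\langle(1-\Theta)u_y,u_y\rangle\le2\delta^2\|u_y\|^2+(1-\delta^2)^{2D-1}\frac{2K}t\le4\delta^2\|u_y\|^2.$$
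Thus $\|v_y-Qv_y\|\le2\delta$.

Expand $\Theta^D(x,y)$ as a sum over $t^{D-1}$ paths in $T$. By Cauchy–Schwarz, $|u_y(x)|^2\le w(x-y)$, where
$$w=\mu^{-2D}t^{D-1}(|\psi|^2)^{*D},\qquad\sum_aw(a)\le(2K)^D/t.$$
Here $*D$ denotes the $D$-fold convolution. Let $U=\{w\ge\delta^2/(2t^2)\}$, enlarged to $t$ elements if it is smaller. Then $|U|\le2(2K)^D\delta^{-2}t$. Since $u_y$ has at most $t$ nonzero entries, $\|P_{(y+U)^c}v_y\|\le\delta$ for $y\in Y_0$.

Apply lemma A.1.1 first to the vectors $v_y$, which are supported in $T$, and then to the vectors $P_U\tau_{-y}v_y$ with the surviving indices. As $K\le1/\delta$, we obtain $Y\subset Y_0$ with $|Y|\ge\beta\exp(-\delta^{-C})$ on which
$$\|Qv_y-Qv_{y'}\|\le\delta,\qquad\|\tau_{-y}Qv_y-\tau_{-y'}Qv_{y'}\|\le3\delta.$$
Fix $y_0\in Y$, and put $g_0=Qv_{y_0}$ and $\Gamma=Y-y_0$. Then $\|\tau_ag_0-g_0\|\le4\delta$ on $\Gamma$, $\|P_{T^c}g_0\|\le2\delta$, and $\|g_0\|\ge1/2$. Normalizing $g_0$ completes the proof. ■

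***Lemma A.1.3*** *Under the hypothesis of lemma A.1.2, let $H$ be the subgroup generated by $\Gamma$. There is an $H$-invariant set $W^*$ with $|W^*|\le6K\beta$ and $|T\cap W^*|\ge\beta/3$.*

Proof: Put $\varepsilon_j=25\cdot100^{-2^{J-j}}$. Then $\varepsilon_0=25\delta$, $\varepsilon_{j+1}=5\sqrt{\varepsilon_j}$ and $\varepsilon_J=1/4$.

Consider a subspace $V$ with $g\in V\subset\operatorname{ran}Q$ and a set $W\subset G$. Call $(V,W)$ *$j$-admissible* if every unit vector $u\in V$ satisfies
$$\|P_{W^c}u\|\le\varepsilon_j,\qquad\|\tau_au-u\|\le\varepsilon_j\quad(a\in\Gamma),$$
and if
$$\frac{|W|}\beta\le K+\frac j2,\qquad\frac{|W|}\beta-\frac34\dim V\le K-\frac j4.$$
The pair $(\mathbb Cg,T)$ is 0-admissible. No pair is $J$-admissible, because (3.1) would give $|W|/\beta\ge\frac{15}{16}\dim V$, while $K-J/4\le0$.

Take an admissible pair with the largest $j<J$. Write $\varepsilon=\varepsilon_j$ and $\phi(a)=|W\setminus(W+a)|$. We establish three facts.

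(i) *If $E\subset W$ and $|E|\ge\beta/4$, then some unit vector $u\in V$ has $\|P_Eu\|>\sqrt\varepsilon$.* Otherwise $(V,W\setminus E)$ would be $(j+1)$-admissible.

(ii) *We have $\phi(a)<\beta/4$ for $a\in\Gamma$.* Put $E=W\setminus(W+a)$. Every unit vector $u\in V$ has $\|P_Eu\|\le\|P_E\tau_au\|+\varepsilon\le2\varepsilon\le\sqrt\varepsilon$. Now apply (i).

(iii) *The function $\phi$ takes no value in $[\beta/4,\beta/2)$.* Suppose $\phi(h)$ lies there. Choose $u$ by (i) for $E=W\setminus(W+h)$, and let $v$ be the component of $\tau_{-h}u$ orthogonal to $V$. The set $E-h$ is disjoint from $W$, so
$$\|v\|\ge\|P_{W^c}v\|\ge\sqrt\varepsilon-\varepsilon\ge\sqrt\varepsilon/2.$$
Put $W'=W\cup(W-h)$. Then $\|P_{W'^c}v\|\le2\varepsilon$, and $\|\tau_av-v\|\le2\varepsilon$ for $a\in\Gamma$. For unit vectors of $V'=V\oplus\mathbb Cv$, both errors are therefore at most $\varepsilon+4\sqrt\varepsilon\le\varepsilon_{j+1}$. The dimension has grown by 1 and $|W'|<|W|+\beta/2$. Thus $(V',W')$ is $(j+1)$-admissible, a contradiction.

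The function $\phi$ is subadditive, and every element of $H$ is a sum of elements of $\Gamma$. By (ii), (iii) and induction, $\phi<\beta/4$ on all of $H$.

Let $W^*$ be the union of the cosets of $H$ in which $W$ has density at least $1/2$. Then $|W^*|\le2|W|\le6K\beta$. The average of $\phi$ over $H$ is at least $|W\setminus W^*|/2$, so $|W\setminus W^*|<\beta/2$. Finally $\|P_{(W\cap T)^c}g\|^2\le1/8$, and (3.1) gives $|W\cap T|\ge7\beta/8$. Hence $|T\cap W^*|\ge3\beta/8$. ■

Proof of lemma 3.1: Start with $T_0=T$. While $\|P_{T_0}QP_{T_0}\|\ge1-\delta^2$, apply lemmas A.1.2 and A.1.3 to $T_0$, record $H$ and $W^*$, and remove $W^*$ from $T_0$. Each step removes at least $\beta/3$ points, so there are at most $3K$ steps. Each recorded subgroup satisfies $|\Gamma|\le|H|\le|W^*|$. If any step is taken, the proof of lemma A.1.2 gives $|T|\ge\beta/2$. ■

## A.2 Covering the spectrum by few cosets

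Proof of lemma 3.2: We show that if the spectrum of $g$ were spread over many cosets, then a random grid of translates of $g$ would span too many concentrated vectors.

*Step 1: separating the subgroups.* Define the bounded quantities
$$\ell_0=\lceil\exp(10^3K^4\delta^{-4})\rceil,\qquad L=(6K\ell_0^2)^{3K}.$$
Start from lemma 3.1. Whenever $|H_i+H_j|<L^2\beta$ for some $i\ne j$, replace the two subgroups by $H_i\cap H_j$ and the two sets by $W_i\cup W_j$.

Since $|H_i\cap H_j|=|H_i||H_j|/|H_i+H_j|$, the ratio $|H|/(L^2\beta)$ of the new subgroup is at least the product of the two old ratios. Keeping the notation $r,H_j,W_j$, we end with
$$|H_j|\ge(M_0L^2)^{-3K}\beta,\qquad|H_i+H_j|\ge L^2\beta\quad(i\ne j).\tag{A.2.1}$$
Each $W_j$ is still $H_j$-invariant. The set $T_0$ and the bound on $\sum|W_j|$ are unchanged.

*Step 2: the grid.* Let $d_j(1)\ge d_j(2)\ge\cdots$ be the fractions of $S$ lying in the cosets of $H_j^\perp$, continued by zeros. Their sum over all $j$ and all ranks is $r$, while $\sum_{\ell=\ell_0}^{\ell_0^2}1/\ell\ge\ln\ell_0$. So some integer $\ell\in[\ell_0,\ell_0^2]$ satisfies
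$$\ell\sum_jd_j(\ell)\le r/\ln\ell_0.\tag{A.2.2}$$
For every $j$, remove from $S$ the $\ell$ cosets of $H_j^\perp$ containing the most points of $S$, or all cosets if there are fewer. Call the remainder $S'$, and put $Q'=Q_{S'}$.

Let $N=2r\ell$ and $D=N^r\le L$. Choose independent uniform elements $h_{j,1},\dots,h_{j,N}\in H_j$ for each $j$, and put
$$a_\alpha=\sum_jh_{j,\alpha_j},\qquad\alpha\in\{1,\dots,N\}^r.$$
For $\alpha\ne\alpha'$, the difference $a_\alpha-a_{\alpha'}$ is uniform on the subgroup $H_{\alpha\alpha'}=\sum_{j:\alpha_j\ne\alpha_j'}H_j$.

*Step 3: the translates of $T_0$ interact weakly.* Let $O$ be the block matrix with zero diagonal blocks and off-diagonal blocks $P_{T_0+a_\alpha}Q'P_{T_0+a_{\alpha'}}$. The kernel of $Q'$ is $\psi'=n^{-1}\sum_{\omega\in S'}\omega$. For any subgroup $H$ and any $x$, orthogonality of characters gives
$$\mathbb E_{h\in H}|\psi'(x+h)|^2\le n^{-2}|S|\max_Z|S'\cap Z|,$$
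where $Z$ runs over the cosets of $H^\perp$. Sum this over $|T_0|^2$ entries with $H=H_{\alpha\alpha'}$. The expected squared Hilbert–Schmidt norm of a block is then at most $K^2\max_Z|S'\cap Z|/|S|$.

If $\alpha$ and $\alpha'$ differ only in coordinate $j$, this is at most $K^2d_j(\ell)$. Otherwise it is at most $K^2/L^2$ by (A.2.1). Using (A.2.2), we obtain
$$\mathbb E\|O\|_{HS}^2\le DK^2\big(2r^2/\ln\ell_0+1/L\big).\tag{A.2.3}$$

*Step 4: choosing $B$.* Fix $g\in\operatorname{ran}Q$ and $\varepsilon>\|P_{T^c}g\|$. Consider the functions $\nu$ on $\hat G$ with $0\le\nu\le|\hat g|^2$ whose mass on every coset of every $H_j^\perp$ is at most $\varepsilon^2$. Choose one of maximal total mass $\sigma$.

Let $B$ be the union of the cosets of mass exactly $\varepsilon^2$. There are at most $r\sigma/\varepsilon^2$ of them. By maximality, $\nu=|\hat g|^2$ outside $B$, so $\|Q_{B^c}g\|^2\le\sigma$. It suffices to prove
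$$\sigma\le L^3\varepsilon^2.\tag{A.2.4}$$
Indeed, $B$ then consists of at most $rL^3$ cosets and $\|Q_{B^c}g\|\le L^{3/2}\varepsilon$. There are finitely many possible sets $B$, so we may let $\varepsilon$ decrease to $\|P_{T^c}g\|$.

Assume from now on that (A.2.4) fails.

*Step 5: the translates of $g$ are independent.* For any coefficients $c=(c_\alpha)$,
$$\Big\|\sum_\alpha c_\alpha\tau_{a_\alpha}g\Big\|^2\ge\sum_\omega\nu(\omega)\Big|\sum_\alpha c_\alpha\overline{\omega(a_\alpha)}\Big|^2=c^*(\sigma I+E)c.$$
The matrix $E$ has zero diagonal. Its other entries satisfy
$$\mathbb E|E_{\alpha\alpha'}|^2=\sum_Z\nu(Z)^2\le\sigma\varepsilon^2\le\sigma^2/L^3,$$
where $Z$ runs over the cosets of $H_{\alpha\alpha'}^\perp$. Thus $\mathbb E\|E\|_{HS}^2\le\sigma^2/L$.

By Markov's inequality we can fix a grid for which $\|E\|_{HS}^2\le3\sigma^2/L$ and $\|O\|_{HS}^2$ is at most three times the bound in (A.2.3). Then $\|E\|\le\sigma/2$, so $V=\operatorname{span}\{\tau_{a_\alpha}g\}$ has dimension $D$. With $U=\bigcup_\alpha(T+a_\alpha)$, every $v=\sum c_\alpha\tau_{a_\alpha}g$ satisfies
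$$\|P_{U^c}v\|^2\le D\varepsilon^2\|c\|^2\le2L^{-2}\|v\|^2.\tag{A.2.5}$$

*Step 6: counting dimensions.* Let $Z$ be a coset of $H_j^\perp$ removed in step 2. Translations by $H_j$ act as scalars on $\operatorname{ran}Q_Z$, so $\dim Q_ZV\le N^{r-1}$. Hence $V'=V\cap\operatorname{ran}Q'$ has dimension
$$d\ge D-r\ell N^{r-1}=D/2.$$
Let $\Pi$ be the orthogonal projection onto $V'$.

By invariance, $\bigcup_\alpha(W_j+a_\alpha)$ has at most $N^{r-1}|W_j|$ points. So (A.2.5) and (3.1) give
$$(1-2L^{-2})d\le\operatorname{tr}(\Pi P_U)\le\operatorname{tr}(\Pi YY^*)+18K^2D/N,$$
where $Y$ is the block row with blocks $Q'P_{T_0+a_\alpha}$.

The trace $\operatorname{tr}(\Pi YY^*)$ is at most the sum of the $d$ largest eigenvalues of $Y^*Y$. The diagonal blocks of $Y^*Y$ have norm at most $1-\delta^2$ by lemma 3.1, and its off-diagonal part is $O$. Therefore
$$\operatorname{tr}(\Pi YY^*)\le(1-\delta^2)d+\sqrt d\,\|O\|_{HS}.$$
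Combining the last two displays and dividing by $d$ yields
$$\delta^2\le\frac2{L^2}+\frac{36K^2}N+K\sqrt{\frac{12r^2}{\ln\ell_0}+\frac6L}.$$
Since $r\le3K$ and $L,N\ge\ell_0$, the choice of $\ell_0$ makes the right side less than $\delta^2/2$. This contradiction proves (A.2.4). ■

## A.3 Passing from cosets to combs

Proof of lemma 3.3: Suppose $|H_i\cap H_j|>|H_i|/L^6$ for some $i\ne j$. Replace these two subgroups by their intersection, enlarge the corresponding cosets in $B$ to cosets of $(H_i\cap H_j)^\perp$, and replace $L$ by $L^7$. The hypotheses are preserved, and $\|Q_{B^c}z\|$ does not increase. After fewer than $r$ such steps, $L\le L'$ and
$$|H_i\cap H_j|\le|H_i|/L^6\qquad(i\ne j).$$

Write $B=\bigcup_jB_j$, where $B_j$ collects the cosets of $H_j^\perp$. Let $U_j$ be the union of the cosets of $H_j$ in which $T$ has density at least $L^{-2}$. There are at most $L^2|T|/|H_j|\le L^4$ such cosets. Define
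$$\mathcal C=\sum_j\operatorname{ran}(P_{U_j}Q_{B_j}),\qquad U=T\cup\bigcup_jU_j.$$
The space $\mathcal C$ is spanned by at most $L^5$ combs. Its elements have support in $U$ and spectrum in $B$.

For a coset $Z$ of $H_i^\perp$, formula (3.2) gives
$$\|P_{T\setminus U_i}Q_Z\|^2\le L^{-2},\qquad\|P_{U_j}Q_Z\|^2\le L^4\frac{|H_i\cap H_j|}{|H_i|}\le L^{-2}\quad(j\ne i).$$
The projection associated with a union of cosets is dominated by the sum of their projections. Summing over at most $L$ cosets, we get
$$\|P_{T\setminus\bigcup_jU_j}Q_B\|^2\le1/L,\qquad\|P_{U_j}Q_{B\setminus B_j}\|^2\le1/L.$$

Let $v$ be the component of $Q_Bz$ orthogonal to $\mathcal C$. It has spectrum in $B$ and satisfies $P_{U_j}Q_{B_j}v=0$ for all $j$. Hence $\|P_Uv\|^2\le(r+1)\|v\|^2/L\le\frac34\|v\|^2$. It follows that
$$\|v\|\le2\|P_{U^c}v\|=2\|P_{U^c}Q_Bz\|\le2\|P_{T^c}z\|+2\|Q_{B^c}z\|.$$
Finally, $\operatorname{dist}(z,\mathcal C)\le\|v\|+\|Q_{B^c}z\|$. ■

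## A.4 Proof of theorem 2.1

Given $z$, put $g=Qz$ and $e=\|P_{T^c}z\|+\|Q_{S^c}z\|$. Then $\|z-g\|\le e$ and $\|P_{T^c}g\|\le e$. If $r=0$ in lemma 3.1, then $\|g\|\le e/\delta$, and $\mathcal C=\{0\}$ works.

Suppose $r\ge1$, so that $\beta/2\le|T|\le K\beta$. The operator $QP_TQ$ has trace at most $K$. Let $g_1,\dots,g_p$, with $p\le2K$, be orthonormal eigenvectors for all its eigenvalues above $1/2$. Apply lemma 3.2 to each $g_i$, and let $B$ be the union of the resulting sets. This set does not depend on $z$.

Write $g=\sum_ic_ig_i+g'$ with $g'$ orthogonal to all the $g_i$. The spectral theorem gives
$$\|P_{T^c}g\|^2\ge\sum_i|c_i|^2\|P_{T^c}g_i\|^2+\tfrac12\|g'\|^2.$$
Consequently
$$\|Q_{B^c}z\|\le e+M_1\sum_i|c_i|\,\|P_{T^c}g_i\|+\|g'\|\le\big(3+M_1\sqrt{2K}\big)e.$$
Apply lemma 3.3 with $L=6KM_1$. Since $L^{7^{3K}}$ is bounded, all the assertions follow. ■

# Appendix B: proofs of theorems 2.2 and 2.3

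## B.1 Partial Fourier measurements

***Lemma B.1*** *Fix $\kappa\ge1$ and $0<\rho\le1$. There is $M=M(\kappa,\rho)$ such that, with probability at least $1-1/n$, a random subset $\Lambda\subset\mathbb Z_n$ of size at least $\rho n$ has the following properties. For every $z$ and all $T,S$ of size at most $\kappa\sqrt n$, put*
$$e=\|z_{T^c}\|+\|\hat z_{\Lambda\setminus S}\|+n^{-1/5}\|z\|.$$

*(i) There is a set $S^+$ with $|S^+|\le3|S|/\rho$ and $\|\hat z_{(S^+)^c}\|\le Me$.*

*(ii) There is a combination $z^\circ$ of at most $M$ combs, on subgroups with orders in $[\sqrt n/M,M\sqrt n]$, such that $\|z-z^\circ\|\le Me$.*

Proof: Assume $n\ge2$ and put $k=\min(n,\lfloor\kappa\sqrt n\rfloor)$. For a unit $k$-sparse vector $z$, let $N(u)$ count the frequencies with $|\hat z|^2>u$. Let $N_\Lambda(u)$ count those in $\Lambda$. Note that $N(u)=0$ for $u\ge k/n$. We claim that, with probability at least $1-1/n$, all such $z$ satisfy
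$$N_\Lambda(u/18)\ge\frac\rho2N(u)-\frac{Ck\ln^2n}{nu}\qquad(n^{-2}\le u\le1).\tag{B.1.1}$$

Fix a level $u=2^{-i}k/n\ge n^{-2}/2$. The vector $\hat z$ is a convex combination of the $4n$ vectors $\zeta\sqrt{2k}\,Fe_x$ with $\zeta^4=1$, whose entries have modulus $\sqrt{2k/n}$. By Hoeffding's inequality and a union bound over coordinates, some average $w$ of $p=\lceil Ck\ln n/(nu)\rceil$ of them has $\|w-\hat z\|_\infty\le\sqrt u/3$. There are at most $(4n)^p$ such averages. The set $E_w=\{|w|>2\sqrt u/3\}$ satisfies
$$\{|\hat z|^2>u\}\subset E_w\subset\{|\hat z|^2>u/9\}.$$

Exponential moments for sampling without replacement are at most those for sampling with replacement [25]. Hence $\mathbb E\exp(-|E_w\cap\Lambda|)\le\exp(-\rho|E_w|/2)$. By Markov's inequality and a union bound,
$$|E_w\cap\Lambda|\ge\rho|E_w|/2-p\ln(4n)-3\ln n$$
holds for all $w$ and all levels, with probability at least $1-1/n$. Rounding a general $u$ down to a level proves (B.1.1).

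Let $S^+$ index the $\lceil2|S|/\rho\rceil$ largest entries of $\hat z$, or all entries if there are fewer. Then (B.1.1) gives
$$\begin{aligned}\|\hat z_{(S^+)^c}\|^2&\le\int_0^1\big(N(u)-2|S|/\rho\big)_+du\\&\le\frac1n+\frac2\rho\int_0^1\big(N_\Lambda(u/18)-|S|\big)_+du+\frac{Ck\ln^3n}{\rho n}\\&\le\frac{36}\rho\|\hat z_{\Lambda\setminus S}\|^2+\frac{C\kappa}\rho n^{-2/5}.\end{aligned}$$
For general $z$, apply this bound to $z_T$ by homogeneity, and use the triangle inequality. This proves (i).

For (ii), enlarge $T$ to $k$ elements and apply theorem 2.1 to $(T,S^+)$ with $K=3\kappa^2/\rho$. ■

## B.2 Proof of theorem 2.2

Put $R=200\kappa/\sqrt\rho$. Work on the event of lemma B.1 with $2\kappa R$ in place of $\kappa$, and let $M$ be its constant. The number $\theta\le1/M$ will be chosen small in terms of $\kappa$ and $\rho$.

Let $I$ be the support of $(x^{(0)},f^{(0)})$. Suppose another feasible pair has no larger objective. The difference of the pairs is $y=(z,-\tilde Az)\ne0$, and the triangle inequality for $\|\cdot\|_q^q$ gives $\|y_{I^c}\|_q^q\le\|y_I\|_q^q$. Also $\|z\|\le\|y\|\le\sqrt{2/\rho}\,\|z\|$.

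Normalize $\|y\|^2=\sqrt n$, and write $\|y\|_q^q=a\sqrt n$. For any set $E$ of coordinates, Hölder's inequality gives
$$\frac{\|y_E\|_q^q}{\sqrt n}\le\Big(\frac{|E|}{\sqrt n}\Big)^{1-q/2}\Big(\frac{\|y_E\|}{\|y\|}\Big)^q.\tag{B.2.1}$$
Taking $E=I$ shows that $a\le2\kappa$. For $u\ge1$, the set $E_u=\{i:|y_i|^q>1/u\}$ satisfies
$$|E_u|\le ua\sqrt n,\qquad\|y_{E_u^c}\|\le\sqrt{2\kappa u}\;u^{-1/q}\|y\|.\tag{B.2.2}$$

First let $T$ and $S$ be the time and frequency parts of $E_4$. For small $\theta$ and large $n$, (B.2.2) and lemma B.1(i) give $\|Q_{S^+}P_Tz\|\ge\|z\|/2$. The squared Hilbert–Schmidt norm of $Q_{S^+}P_T$ is $|T||S^+|/n\le48a^2/\rho$. Hence
$$a\ge\sqrt\rho/14.$$

Next apply lemma B.1(ii) to the two parts of $E_R$, with $n$ so large that $n^{-1/5}\le R^{-1/q}$. The vector $y^\circ=(z^\circ,-\tilde Az^\circ)$ satisfies
$$\|y-y^\circ\|\le M_2R^{-1/q}\|y\|,$$
where $M_2\geq1$ depends only on $\kappa$ and $\rho$.

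The support $E$ of $y^\circ$ lies in at most $M$ cosets in time and $M$ cosets in frequency, each of size at most $M\sqrt n$. The comb-free hypothesis gives $|I\cap E|\le2M\theta\sqrt n$. Choose $\theta$ so that also $\sqrt{2M\theta}\le\sqrt\rho/100$ and $M_2^\theta\le2$. Applying (B.2.1) to $I\cap E$ and to $I\setminus E$ yields
$$\frac a2\le\frac{\|y_I\|_q^q}{\sqrt n}\le\sqrt{2M\theta}+\frac{\kappa M_2^q}R\le\frac{\sqrt\rho}{50}.$$
This contradicts the lower bound on $a$. ■

## B.3 Proof of theorem 2.3

Since $\|P_\Phi P_I\|=\|P_IP_\Phi\|$, we have
$$1-\xi_k(\Phi)^2=\min\big\{\|y_{I^c}\|^2/\|y\|^2:\ y=\Phi^*z\ne0,\ |I|\le k\big\}.\tag{B.3.1}$$

(a) Let $h=\lfloor(k-2)/4\rfloor$. Let $z$ be the Gaussian $\gamma$ of section 4.1 with a uniformly random translation and modulation. Let $I$ consist of the coordinates of $y=\Phi^*z$ lying in the two correspondingly shifted copies of $I_h$. Then $|I|\le k$. Averaging each coordinate over the shifts gives
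$$\mathbb E\|y_{I^c}\|^2=\frac{\|\gamma_{I_h^c}\|^2}{\|\gamma\|^2}\,\mathbb E\|y\|^2,\qquad\mathbb E\|y\|^2>0.$$
The first assertion follows from (4.1.1), (B.3.1) and $1-\xi_k\le1-\xi_k^2$.

For the second assertion, let $z$ be a comb with $d$ points whose support meets $s_x^c$. Then $\Phi^*z$ is nonzero and has at most $d+n/d$ nonzero entries.

(b) Apply lemma B.1 to $\Omega$, with constant $M$, and take $M'\ge M$. Let $y=\Phi^*z$ and $|I|\le k$. Let $S$ be the frequency part of $I$, and let $T$ be the union of its time part with $s_x$. The divisor hypothesis forces $z^\circ=0$ in lemma B.1(ii).

Since 1 divides $n$, the same hypothesis gives $n>M'^2$. Thus $Mn^{-1/5}\le1/2$ when $M'$ is large, and
$$\|z\|\le2M\big(\|z_{T^c}\|+\|\hat z_{\Omega\setminus S}\|\big)\le4M\|y_{I^c}\|.$$
As $\|y\|^2\le2\|z\|^2/\rho$, formula (B.3.1) gives $1-\xi_k(\Phi)\ge\rho/(64M^2)$. Increasing $M'$ completes the proof. ■
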